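# The Limits of All-or-Nothing Spectrum Splits Among Competing Service Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sarkar and Lotfi studied two service providers (SPs) that bargain over spectrum and then compete in access fees for uniformly distributed end users (EUs). Unless one SP is overwhelmingly more popular, the bargain gives all the spectrum to one of them. We determine how much of this conclusion survives for arbitrary EU distributions and any number of SPs, when every EU subscribes and fees cover costs. We compare total subscription revenue under any split with that under the best all-or-nothing split, whenever fee equilibria exist at these splits. For two SPs on the Hotelling line and pure equilibria, the worst-case ratio is exactly $2$, and any interior split can be the unique revenue-maximizing one. For $n$ SPs, where each EU may have an arbitrary mismatch with each SP, the worst-case ratio in pure equilibria is $\Theta(2^n)$. If mixed equilibria with bounded support are admitted, the ratio is at most $74$ for two SPs and is unbounded for three or more.

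## 1 Introduction

### 1.1 Motivation and Overview

A mobile network operator (MNO) and a mobile virtual network operator (MVNO) cooperate when they divide spectrum, and compete when they set access fees. If they bargain over the division and can transfer money, they choose the division that yields the largest total revenue in the subsequent competition.

In the model of Chen, Sarkar and Lotfi [2], one SP receives everything. Such a conclusion is useful because it reduces the bargaining problem to a comparison of a few candidates. We ask how much revenue this reduction can lose once the EUs are not uniform and the SPs are more than two.

### 1.2 Relation with Parts I and II

Part I [1] introduces a Hotelling market in which the transport cost of an SP equals the fraction of the spectrum that it does not hold. Part II [2] determines the spectrum by Nash bargaining. Its Theorem 5 shows that the split is all-or-nothing when the EUs are uniform and the prior preferences for the SPs differ by less than $1$.

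Part II lists non-uniform EUs, arbitrarily many SPs and general transport costs as future research. We address the first two, and our upper bounds for general populations also cover the third. We work in the base case of [2], which has no outside option. The extension to $n$ SPs is ours. It keeps the utility function and the transport costs of [1], [2].

### 1.3 Positioning vis-a-vis the State-of-the-Art

Price competition with non-uniform consumers is usually studied under log-concavity or related shape restrictions [3], [4]. Our upper bounds need no such restriction. Armstrong and Zhou [5] characterize the distributions that support given duopoly prices through two equal-revenue envelopes. Our two-SP example is built from arcs of their envelopes, and the proof of Theorem 1 starts from the same no-deviation constraints. Their subject is the design of consumer information, whereas we compare equilibria across splits for a fixed population.

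The allocation of a scarce input among competitors is studied by Eső, Nocke and White [6] and by Rey and Salant [7]. They characterize optimal allocations and auction outcomes in particular downstream markets. We seek bounds that hold for every population.

Closest to our many-SP results are the Bertrand networks of Babaioff, Lucier and Nisan [8], whose computational complexity was recently studied in [9]. There, buyers with a common valuation are either captive to a seller or shared between sellers, and equilibrium revenues are bounded in terms of the graph and the market sizes. Our many-SP examples borrow this structure. The ideas of using a very large shared market to keep out a third seller, and of obtaining existence from [10], should also be credited to that work. Our exponential bounds concern pure equilibria and depend only on $n$. We know of no earlier distribution-free analysis of all-or-nothing splits.

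### 1.4 Contribution

The table gives the worst-case ratio of the revenue under an arbitrary split to that under the best all-or-nothing split. Mixed equilibria are required to have bounded support.

| Market | Pure equilibria | Mixed equilibria admitted |
|---|---|---|
| Two SPs on the line | exactly $2$ | between $2$ and $74$ |
| $n\ge3$ SPs, arbitrary mismatches | at most $51\cdot2^n$; at least $(1-\frac1n)(2^{n-1}-3)$ for $n\ge4$ | unbounded |

First, we show that on the line each SP's pure-equilibrium revenue is monotone in its share of the spectrum, for every distribution. This gives the factor $2$, which an explicit density attains (Section 2).

This argument suggests a factor $n$ for $n$ SPs. Our main result is that the true factor is exponential (Section 3). The lower bound uses the equal split, holds for a population with a density, and does not depend on which pure equilibria are selected.

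Finally, we show that with three or more SPs no bound survives randomized fees (Section 4).

## 2 Base Case

We give the model in Section 2.1, bound the loss for two SPs in Section 2.2, and show that the bound is attained in Sections 2.3 and 2.4. Longer proofs are in the appendices.

### 2.1 Model

There are $n\ge2$ SPs. The MNO acquires $I_L\ge L_0>0$ units of spectrum at cost $\gamma I_L^2$, where $\gamma>0$. SP $i$ uses a fraction $\sigma_i\ge0$ of it, with $\sum_i\sigma_i=1$, and has transport cost $t_i=1-\sigma_i$. We call $\sigma$ the *split*. The *all-or-nothing split* $e_i$ gives everything to SP $i$.

An EU has a *mismatch* $x_i\in[0,1]$ with each SP $i$. The *population* is a probability distribution of the vector $x$. Each EU joins an SP that maximizes

$$u_i=v_i-p_i-t_ix_i, \tag{1}$$

where the prior preference $v_i$ is common to all EUs. We measure fees net of the common transaction cost and exclude fees below cost, so $p_i\ge0$. If a fraction $q_i$ of the EUs joins SP $i$, its revenue is $r_i=p_iq_i$. The total revenue is $R=\sum_ir_i$.

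The *line* of [1], [2] is the case of two SPs, $L$ and $F$, with $x_L=X$ and $x_F=1-X$. There $\sigma_F=I_F/I_L$ is the degree of cooperation, $\Delta=v_L-v_F$, and $X$ is uniform. We allow any distribution of $X$ on $[0,1]$.

The game has three stages.

- **Stage 1:** The SPs bargain over $I_L$, $\sigma$ and money transfers.
- **Stage 2:** The SPs choose their fees simultaneously.
- **Stage 3:** The EUs subscribe. Indifferent EUs may divide in any way, possibly depending on the fees.

**Definition 1.** An *equilibrium at $\sigma$* consists of independent random fees $P_i$ with bounded supports and a rule for indifferent EUs, such that no SP can raise its expected revenue by changing its fee. It is *pure* if the fees are deterministic. We write $r_i$ and $R(\sigma)$ for its expected revenues.

Bounded support excludes the equilibria of Baye and Morgan [11], in which even identical sellers earn arbitrarily much. We call a fee *optimal* if it earns the equilibrium revenue, and write $\bar p_i$ for the maximum of the support of $P_i$.

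A slight reduction of a fee wins all ties. Hence every equilibrium satisfies, for all $i$ and $p>0$,

$$r_i\ \ge\ p\,\Pr\{\text{an EU weakly prefers SP } i \text{ at fee } p \text{ to every other SP}\}. \tag{2}$$

Conversely, fees and utility-maximizing subscriptions that satisfy (2) form an equilibrium.

Since money is transferable, the Nash bargaining solution maximizes $R(\sigma)-\gamma I_L^2$, as in [2, Theorem 4]. So $I_L=L_0$, and the split maximizes $R$. The disagreement payoffs affect only the transfers and whether an agreement is reached.

**Definition 2.** Choose an equilibrium at $\sigma$ and one at each $e_i$, and let $M=\max_iR(e_i)$. The *loss* of all-or-nothing splits is $R(\sigma)/M$.

### 2.2 Properties of pure equilibria on the line

**Theorem 1.** *Consider the line with any $\Delta$ and any distribution of $X$.*

1. *At each split, all pure equilibria have the same fees and revenues.*
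2. *Over the splits that have a pure equilibrium, $r_L$ is nondecreasing and $r_F$ is nonincreasing in $\sigma_L$.*

**Corollary 1.** *On the line, pure equilibria at $\sigma$, $e_L$ and $e_F$ satisfy $R(\sigma)\le R(e_L)+R(e_F)\le2M$.*

*Proof.* By Theorem 1, $r_L(\sigma)\le r_L(e_L)$ and $r_F(\sigma)\le r_F(e_F)$. Add the two inequalities. ∎

### 2.3 A population that attains the bound

**Theorem 2.** *Let $\Delta=0$, $\lambda\in(0,1)$ and $\mu=1-\lambda$. Let $X$ have density*

$$f(x)=\begin{cases}\mu^2/x^2,&\mu^2\le x\le\mu,\\ \lambda^2/(1-x)^2,&\mu\le x\le1-\lambda^2,\end{cases}$$

*and zero elsewhere. Then every split has a pure equilibrium. The revenue in these equilibria is maximized only at $\sigma_L=\lambda$, where it equals $\lambda^2+\mu^2$, while $R(e_L)=\lambda^2$ and $R(e_F)=\mu^2$.*

Thus, when an agreement is reached, the degree of cooperation can be any number in $(0,1)$. At $\lambda=1/2$ the loss is exactly $2$.

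The density makes the stronger SP's revenue insensitive to further spectrum. Moving away from $\lambda$ therefore hurts one SP without helping the other.

### 2.4 Numerical results

The table evaluates the closed forms for $R$ with $\Delta=0$. The equal split is the worst split for uniform EUs and the best split for the density above.

| $I_F/I_L$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| Uniform EUs [2] | 0.556 | 0.514 | 0.500 | 0.514 | 0.556 |
| Theorem 2, $\lambda=1/2$ | 0.250 | 0.345 | 0.500 | 0.345 | 0.250 |

## 3 An Arbitrary Number of SPs

We now allow any population on $[0,1]^n$. Section 3.1 bounds the loss from above, and Section 3.2 matches the bound up to a constant factor.

### 3.1 The upper bound

Fix a split $\sigma$, and let $g_i=v_i-t_ix_i$ be an EU's utility before fees.

**Lemma 1.** *For every $i$ and $z>0$, $\ \Pr\{g_i-\max_{j\ne i}g_j\ge z\}\le M/z$.*

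*Proof.* Moving from $\sigma$ to $e_i$ does not lower $g_i$ and does not raise any other $g_j$. Since fees are nonnegative, at $e_i$ all the EUs in question weakly prefer SP $i$ at fee $z$. Apply (2) at $e_i$. ∎

**Theorem 3.** *For any population and any prior preferences, every pure equilibrium at any split satisfies $R(\sigma)\le51\cdot2^nM$. The equilibria at $e_1,\dots,e_n$ may be pure or mixed.*

The proof lists the SPs by decreasing fee. Up to error terms controlled by Lemma 1, an SP earns no more than all the more expensive SPs together, since otherwise one of them would undercut it. So the cumulative revenue at most roughly doubles with each SP. SPs with nearly equal fees have to be treated together.

**Remark 1.** Theorem 3, and Theorem 5 below, use the transport costs only through Lemma 1. They therefore hold for $t_i=h(\sigma_i)$ with any nonincreasing function $h$.

### 3.2 The lower bound

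Our examples have $v_1=\dots=v_n$, so each EU minimizes its *total cost* $p_i+t_ix_i$.

Fix $\kappa>0$. A *class* is a positive mass of identical EUs, described by a nonempty set of *favorite* SPs and a *gap* $V>0$. Its mismatch is $\kappa$ with each favorite and $\kappa+V$ with every other SP. A class is *loyal* to SP $i$ if $i$ is its only favorite.

**Lemma 2.** *Let the population consist of finitely many classes. Suppose that every SP $i$ that is a favorite of some class has exactly one loyal class, whose mass $w_i$ and gap $V_i$ satisfy*

$$(\kappa+V_i)\,w_i<\kappa. \tag{3}$$

*Then every all-or-nothing split has a pure equilibrium, and all its equilibria, pure or mixed, have $R=\kappa$.*

The holder of the spectrum has zero transport cost for every EU. It therefore competes in every class at once, and this pulls all the fees that are paid down to $\kappa$. Under the equal split, the SPs can instead keep to separate fee levels.

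**Theorem 4.** *For every $n\ge4$ there is a population with a density on $[0,1]^n$ such that, with $v_1=\dots=v_n$, the following hold.*

1. *Pure equilibria exist at the equal split and at every $e_i$.*
2. *However these pure equilibria are selected,*
$$R(1/n,\dots,1/n)>\Big(1-\frac1n\Big)\big(2^{n-1}-3\big)\,M.$$

*There is also a finitely supported population with these properties for which the equilibria selected at the $e_i$ may be mixed.*

The example makes the doubling in Theorem 3 nearly tight. SP $k$ shares a class with each more expensive SP $j$. That class is almost large enough to tempt $j$ to undercut, so it pays $k$ almost as much as $j$ earns in total.

The loss exceeds $10$ with five SPs and $450$ with ten. We do not claim that the equal split is optimal. Its revenue is a lower bound on what bargaining can achieve.

## 4 Generalization: Randomized Access Fees

Pure equilibria need not exist for a general population. We therefore allow mixed equilibria at $\sigma$ as well.

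**Theorem 5.** *Let $n=2$. For any population on $[0,1]^2$ and any prior preferences, every equilibrium at any split satisfies $R(\sigma)\le74M$.*

**Theorem 6.** *Let $n\ge3$ and $K\ge n$. There is a finitely supported population such that, with $v_1=\dots=v_n$, equilibria exist at the equal split and at every $e_i$, and every selection of them satisfies $R(1/n,\dots,1/n)\ge KM/6>0$.*

By Theorem 3, for large $K$ the equal split in this population has no pure equilibrium. The restriction to pure equilibria in Theorem 3 is thus necessary as soon as there are three SPs.

## 5 Conclusions and Future Research

The all-or-nothing conclusion of [2] extends to arbitrary distributions on the line only as a factor-$2$ approximation in pure equilibria. With $n$ SPs and arbitrary mismatches, the best possible guarantee is of order $2^n$. With three or more SPs and mixed equilibria there is no guarantee.

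We have not determined the best constants in Theorems 3 and 5. Also, the mismatches in our many-SP examples are not distances in a metric space. The worst-case loss when SPs and EUs lie on a circle, or in another metric space, remains open.

## Appendix A: Proofs for Section 2

Put $a=\Delta+\sigma_L$. By (1), an EU joins SP $L$ if $X<x_0$ and SP $F$ if $X>x_0$, where $x_0=a+p_F-p_L$. For given fees, set

$$\alpha=a+p_F,\qquad\beta=a-p_L.$$

Then $\alpha-\beta=p_L+p_F\ge0$. SP $L$ moves the cutoff to $y$ by charging $\alpha-y$, and SP $F$ does so by charging $y-\beta$.

**Proof of Theorem 1.** Define

$$A(z)=\sup_y\,(z-y)\Pr\{X\le y\},\qquad B(z)=\sup_y\,(y-z)\Pr\{X\ge y\}.$$

Both functions are nonnegative, $A$ is nondecreasing and $B$ is nonincreasing. By (2), a pure equilibrium has $r_L=A(\alpha)$ and $r_F=B(\beta)$. Write $q=q_L$.

**Step 1: an inequality that is tight at equilibria.** For $\beta<y<\alpha$,

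$$1\le\Pr\{X\le y\}+\Pr\{X\ge y\}\le\frac{A(\alpha)}{\alpha-y}+\frac{B(\beta)}{y-\beta}.$$

Taking the infimum over $y$ gives

$$\sqrt{A(\alpha)}+\sqrt{B(\beta)}\ge\sqrt{\alpha-\beta}\qquad\text{for all real }\alpha\ge\beta. \tag{4}$$

At a pure equilibrium the left side is $\sqrt{qp_L}+\sqrt{(1-q)p_F}$. By the Cauchy–Schwarz inequality this is at most $\sqrt{p_L+p_F}$. So (4) is tight, and the equality case gives $(1-q)p_L=qp_F$. Therefore

$$p_L=q(\alpha-\beta),\qquad a=q\alpha+(1-q)\beta. \tag{5}$$

**Step 2: $\alpha$, $\beta$ and $q$ move together.** Take a second pure equilibrium, possibly at another split, and mark its quantities with primes.

For every $z$ we have $A(z)\ge q(z-x_0)$, with equality at $z=\alpha$. Thus $A(\alpha')\ge A(\alpha)+q(\alpha'-\alpha)$. Adding the same inequality with the equilibria exchanged gives $(q-q')(\alpha-\alpha')\ge0$. In the same way, $B(z)\ge(1-q)(x_0-z)$ gives $(q-q')(\beta-\beta')\ge0$.

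Suppose that $\alpha>\alpha'$ and $\beta<\beta'$. Then $\beta<\beta'\le\alpha'<\alpha$. Applying (4) to $(\alpha,\beta')$ and $(\alpha',\beta)$, and using tightness at both equilibria,

$$\sqrt{\alpha-\beta}+\sqrt{\alpha'-\beta'}\ \ge\ \sqrt{\alpha-\beta'}+\sqrt{\alpha'-\beta}.$$

The radicands on the two sides have the same sum, and those on the right lie strictly between those on the left. This contradicts strict concavity of the square root. By symmetry, $(\alpha-\alpha')(\beta-\beta')\ge0$.

**Step 3: conclusion.** If $\alpha>\alpha'$ or $\beta>\beta'$, Step 2 gives $\alpha\ge\alpha'$, $\beta\ge\beta'$ and $q\ge q'$. By (5),

$$a\ \ge\ q\alpha'+(1-q)\beta'\ \ge\ a'. \tag{6}$$

Hence $a<a'$ implies $\alpha\le\alpha'$ and $\beta\le\beta'$. Part 2 follows from the monotonicity of $A$ and $B$.

Now let $a=a'$ and suppose that $\alpha>\alpha'$. The first inequality in (6) is strict unless $q=0$, so $q=q'=0$. By (5), $\beta=\beta'=a$. Then $p_F=B(a)=p_F'$, which contradicts $\alpha>\alpha'$. By symmetry $\alpha=\alpha'$, and exchanging the SPs gives $\beta=\beta'$. This proves part 1. ∎

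**Proof of Theorem 2.** The quantile function of $X$ is

$$y(q)=\frac{\mu^2}{1-q}\quad(0\le q\le\lambda),\qquad y(q)=1-\frac{\lambda^2}{q}\quad(\lambda\le q\le1).$$

It is continuously differentiable, with $y(\lambda)=\mu$ and $y'(\lambda)=1$. The function $qy(q)$ is convex on the first interval and affine on the second, so it is convex. Similarly, $(1-q)y(q)$ is concave.

Cutoffs outside the support are never better than its endpoints. So each SP in effect chooses $q\in[0,1]$, and the revenues $q(\alpha-y(q))$ and $(1-q)(y(q)-\beta)$ are concave in $q$. The first-order conditions

$$p_L=qy'(q),\qquad p_F=(1-q)y'(q)$$

therefore give a pure equilibrium at $\sigma_L=y(q)+(2q-1)y'(q)$. Explicitly,

$$\begin{aligned}
q\le\lambda:&\quad \sigma_L=\frac{\mu^2q}{(1-q)^2},&& R=\mu^2\Big(1+\frac{q^2}{(1-q)^2}\Big),\\
q\ge\lambda:&\quad \sigma_L=1-\frac{\lambda^2(1-q)}{q^2},&& R=\lambda^2\Big(1+\frac{(1-q)^2}{q^2}\Big).
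\end{aligned}$$

As $q$ runs from $0$ to $1$, $\sigma_L$ increases continuously from $0$ to $1$, and it equals $\lambda$ at $q=\lambda$. The revenue rises strictly from $\mu^2$ to $\lambda^2+\mu^2$ and then falls strictly to $\lambda^2$. By Theorem 1, no other pure equilibrium has different revenue. ∎

## Appendix B: Proofs for Section 3

**Proof of Theorem 3.** Order the SPs so that $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$. Let $\nu$ be the number of positive fees. We may assume $\nu\ge1$. Define

$$S_k=r_1+\dots+r_k,\qquad\epsilon_k=(k+2)^{-2}.$$

Call $k\le\nu$ a *cut* if $p_{k+1}<(1-\epsilon_k)p_k$. Then $\nu$ is a cut, and the cuts divide $\{1,\dots,\nu\}$ into blocks.

**Step 1: one block.** Consider a block $J=\{k'+1,\dots,k\}$, where $k'$ is the previous cut or $0$. Put

$$z=\epsilon_kp_k,\qquad y=p_k-z,\qquad Q=\sum_{i\in J}q_i,\qquad\Lambda_J=\prod_{i\in J}(1-\epsilon_i)^{-1}.$$

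Since $k$ is the only cut in $J$, every fee in $J$ is at most $\Lambda_Jy$. Hence

$$S_k-S_{k'}\le\Lambda_J\,yQ. \tag{7}$$

By Lemma 1, all but a mass $|J|M/z$ of the subscribers of the block have the following property: if the EU's provider is $i$, then some $j\ne i$ has $g_j\ge g_i-z$. Assign each such EU to one such $j$. For this EU,

$$g_j-y\ \ge\ g_i-p_k\ \ge\ g_i-p_i\ \ge\ g_j-p_j.$$

So $p_j\ge y$, which forces $j\le k$ because $k$ is a cut. Moreover, the EU weakly prefers SP $j$ at fee $y$ to every other SP.

Let $m_j$ be the mass assigned to $j$. These EUs are not subscribers of $j$, and the subscribers of any $j\le k$ still prefer it at fee $y\le p_j$. By (2), $y(q_j+m_j)\le r_j$ for every $j\le k$. Summing,

$$y\,\big(2Q-|J|M/z\big)\le S_k.$$

We have $y/z=(k+1)(k+3)$. Combining this with (7) gives

$$(2-\Lambda_J)\,S_k\le2S_{k'}+\Lambda_J\,|J|\,(k+1)(k+3)\,M. \tag{8}$$

**Step 2: all blocks.** Since $\prod_{k\ge1}(1-\epsilon_k)=2/3$, we have $\prod_J\Lambda_J\le3/2$. Therefore

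$$\prod_J(2-\Lambda_J)\ \ge\ 1-\sum_J(\Lambda_J-1)\ \ge\ 2-\prod_J\Lambda_J\ \ge\ \frac12.$$

The numbers $\omega_j=(j+1)(j+3)2^{-j}$, $j\ge1$, are decreasing and sum to $17$. Dividing (8) by $2^k$ and using $k\ge k'+1$,

$$(2-\Lambda_J)\,2^{-k}S_k\le2^{-k'}S_{k'}+\frac32M\sum_{j\in J}\omega_j.$$

Iterating over the blocks, starting from $S_0=0$, gives $2^{-\nu}S_\nu\le2\cdot\frac32\cdot17M=51M$. Finally, $R(\sigma)=S_\nu$. ∎

**Proof of Lemma 2.** At $e_i$, an EU's total cost is $p_i$ at SP $i$, and at least $p_l+\kappa$ at any other SP $l$.

Let SP $i$ charge $\kappa$ and serve everyone, and let the others charge $0$. No other SP attracts an EU at a positive fee. At a fee above $\kappa$, SP $i$ keeps at most its loyal class, which by (3) earns less than $\kappa$. So this is a pure equilibrium.

Now take any equilibrium. By (2), $r_i\ge\kappa$, and no EU pays more than $P_i$. It therefore suffices to show that $\bar p_i\le\kappa$. Suppose that $\bar p_i>\kappa$.

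Let $k\ne i$ have a loyal class. A positive fee below $\min(V_k,\bar p_i-\kappa)$ attracts that class with positive probability, so $r_k>0$. A fee above $\bar p_i-\kappa$ attracts nobody, so $P_k\le\bar p_i-\kappa$ almost surely.

If $P_k$ had an atom at $\bar p_i-\kappa$, that fee would attract EUs. This requires an atom of $P_i$ at $\bar p_i$, and those EUs would be indifferent between $k$ and $i$. SP $i$ would then lose ties at an optimal fee, contradicting (2). Hence $P_k<\bar p_i-\kappa$ almost surely.

Take optimal fees $p$ of SP $i$ that tend to $\bar p_i$. Every class not loyal to $i$ has a favorite $k\ne i$, and joins $i$ only if $P_k\ge p-\kappa$. The probability of this tends to $0$. If $i$ has no loyal class, we obtain $r_i=0$, a contradiction. Otherwise

$$\kappa\le r_i\le\bar p_i\,w_i\,\phi,\qquad\text{where }\ \phi=\Pr\Big\{\min_{l\ne i}P_l\ge\bar p_i-\kappa-V_i\Big\}.$$

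So $\phi>0$, and $\bar p_i>\kappa+V_i$ by (3). With probability at least $\phi$, every EU weakly prefers SP $i$ at fee $\bar p_i-V_i$. By (2), $\bar p_i-V_i\le\bar p_iw_i$. But (3) gives

$$\bar p_i(1-w_i)>(\kappa+V_i)(1-w_i)>V_i,$$

a contradiction. ∎

**Proof of Theorem 4.**

**Step 1: the population.** Let $m=n-1$, $t=1-1/n$, $\delta\in(0,1/4)$ and $b=1-2\delta$. For $1\le k\le m$, put

$$V_k=\delta^k,\qquad\rho_k=(1+b)^{k-1}=1+b\sum_{j<k}\rho_j,$$

and put $V_{m+1}=0$. *Level $k$* consists of the following classes, all with gap $V_k$:

- a class loyal to SP $k$, of weight $1/V_k$;
- for each $j<k$, a class with favorites $\{j,k\}$, of weight $b\rho_j/V_k$.

SP $n$ is nobody's favorite. Level $k$ has weight $\rho_k/V_k$. Masses are weights divided by $N=\sum_k\rho_k/V_k$. Set

$$\kappa=\frac{\rho_m}{(\rho_m-1)N}.$$

Since $\rho_m>2$ and $N>\rho_m/V_m$, we have $\kappa<\delta$. So all mismatches are below $1/2$. Also $w_k=1/(NV_k)<1/\rho_m$, which gives

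$$(\kappa+V_k)w_k<\kappa/\rho_m+1/N=\kappa.$$

By Lemma 2, $M=\kappa$ for every selection of equilibria at the $e_i$.

**Step 2: a revenue bound at the equal split.** Here all transport costs equal $t$. Suppose that an EU of level $l$ never accepts a total cost above $t(\kappa+V_l)$. Then SP $k\le m$ can serve that EU at a positive fee $p$ only if $k$ is one of its favorites and $p\le tV_l$.

SP $k$ is a favorite in all of level $k$ and in one class of each later level. So it earns nothing at a fee $p>tV_k$. For $tV_{l+1}<p\le tV_l$ with $k\le l\le m$, its revenue is at most

$$\frac pN\Big(\frac{\rho_k}{V_k}+\sum_{k<l'\le l}\frac{b\rho_k}{V_{l'}}\Big)\ \le\ \frac{t\rho_k}{N}\Big(\delta^{l-k}+\frac{b}{1-\delta}\big(1-\delta^{l-k}\big)\Big). \tag{9}$$

As $b<1-\delta$, the last bracket is less than $1$ when $l>k$. Thus SP $k$ earns at most $t\rho_k/N$, with equality only if $p=tV_k$.

**Step 3: existence.** Let $p_n=0$ and $p_k=tV_k$ for $k\le m$, and let level $k$ join SP $k$. These EUs have total cost $t(\kappa+V_k)$, and no SP offers them less. SP $n$ attracts nobody at a positive fee. Its offer also makes Step 2 apply to every deviation of the other SPs. So this is a pure equilibrium, with $r_k=t\rho_k/N$.

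**Step 4: uniqueness of the revenue.** Take any pure equilibrium at the equal split, and suppose that $r_n>0$. SP $n$ has the largest mismatch with every EU, so all fees are at least $p_n>0$. Then no class has two best SPs, since one of them would lose ties and violate (2). There are finitely many classes, so SP $n$ could raise its fee slightly and keep its subscribers. This is a contradiction, and hence $r_n=0$.

It follows that no EU of level $l$ has total cost above $t(\kappa+V_l)$, since otherwise SP $n$ could attract its class at a positive fee. So Step 2 bounds the equilibrium revenues.

Assume inductively that $p_j=tV_j$ for all $j<k$. Then all of level $k$ weakly prefers SP $k$ at fee $tV_k$, so $r_k\ge t\rho_k/N$ by (2). Step 2 forces equality and $p_k=tV_k$.

Every pure equilibrium at the equal split therefore has loss

$$\frac{R}{\kappa}=t\Big(1-\frac1{\rho_m}\Big)\sum_{k\le m}\rho_k.$$

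As $\delta\to0$, this tends to

$$t\,(1-2^{2-n})(2^{n-1}-1)=t\,(2^{n-1}-3+2^{2-n}).$$

Fix $\delta$ so small that the loss exceeds $t(2^{n-1}-3)$. This proves the finitely supported version.

**Step 5: a population with a density.** Let $\xi_n,U_1,\dots,U_m$ be independent and uniform on $[0,1]$, and let $\xi_k=U_k\xi_n$ for $k\le m$. Add $\eta\xi$ to the mismatch vector of each class, for a small $\eta>0$. The new population has a density. Both $\xi_k$ and $\xi_n-\xi_k$ lie in $[0,\xi_n]$, so each is at least $s\in[0,1]$ with probability at most $1-s$.

We first check that the equilibrium of Step 3 persists. For $\eta\le V_m$, level $k$ still finds SP $k$ best, and SP $n$ still attracts nobody at a positive fee. Compare a deviation of SP $k\le m$ with the offer of SP $n$.

- A fee of at most $t(V_{k+1}+\eta)$ earns at most $t\eta$ more than the largest bound in (9) with $l>k$ (taken as $0$ if $k=m$). For small $\eta$ this is less than $t\rho_k/N$.
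- A higher fee attracts only level $k$, so among these fees only those of the form $t(V_k+\eta s)$ with $0<s\le1$ could gain. Such a fee keeps at most a fraction $1-s$ of level $k$, and $(V_k+\eta s)(1-s)\le V_k$.

The pure equilibria of Lemma 2 persist too. At $e_i$, put $w_i=0$ if $i=n$. A fee $\kappa+\eta s$ with $0<s\le1$ earns SP $i$ at most $(\kappa+\eta s)(1-s(1-w_i))$, which is at most $\kappa$ for small $\eta$. A higher fee attracts only the loyal class, and is unprofitable by the strict inequality (3). The other SPs still attract nobody at a positive fee.

It remains to control all other pure equilibria at these $n+1$ splits. Let $y$ be the lowest fee in one of them. Nobody pays more than $y+1$, so some SP earns at most $(y+1)/2$. By (2), that SP earns at least $y-1$. Hence $y\le3$. Fees above $5$ can thus be lowered to $5$ without changing the subscriptions or destroying the equilibrium.

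Now take any sequence of such equilibria at a fixed split, with $\eta\to0$. Along a subsequence, the fees converge, and so does the fraction of each class that joins each SP. In the limit every class joins only SPs that are best for it. The limit also satisfies (2): a class that weakly prefers an SP at fee $p$ in the limit strictly prefers it at any fixed lower fee once $\eta$ is small.

So the limit is a pure equilibrium of the unperturbed population, and its revenue is the value found in Step 1 or Step 4. The revenues of all pure equilibria at these splits therefore converge to those values. The strict inequality of Step 4 persists for small $\eta$. ∎

## Appendix C: Proofs for Section 4

**Proof of Theorem 5.**

**Step 1: the two revenues are comparable.** Let $\{i,j\}=\{1,2\}$ and $r_j>0$. The population has mass $1$, so $P_j\ge r_j$ almost surely. At fee $r_j/2$, SP $i$ is weakly preferred by every EU with $g_j-g_i\le r_j/2$. By (2) and Lemma 1, $r_i\ge r_j/2-M$. Thus $r_j\le2r_i+2M$.

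**Step 2: one revenue is small.** Fix $\eta>0$ and let $E_i=\{P_i\ge\bar p_i-\eta\}$. Conditional on $E_1\cap E_2$, one SP has expected share at most $1/2$. Call it SP 1. By independence, SP 1 has an optimal fee $p$ whose expected share conditional on $E_2$ is at most $1/2$. We show that $r_1\le24M+2\eta$.

We may assume that $p>8M$. Put $z=p/8$, $y=p-z-\eta$ and $\phi=\Pr\{P_2\ge y\}$.

Whenever $P_2<p-z$, Lemma 1 bounds the share of SP 1 by $M/z$. If $y>\bar p_2-\eta$, this always happens, and so $r_1\le8M$.

Otherwise $E_2\subseteq\{P_2\ge y\}$. The share of SP 1 at fee $p$ is nondecreasing in the rival's fee, under any rule for ties. So its expected share conditional on $P_2\ge y$ is also at most $1/2$. Hence

$$r_1\le p\phi/2+8M(1-\phi). \tag{10}$$

Now consider the fee $y-z=3p/4-\eta$. When $P_2\ge y$, every EU with $g_2-g_1\le z$ weakly prefers SP 1 at this fee. By (2) and Lemma 1,

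$$r_1\ge\tfrac34\,\phi\,(p-8M)-\eta.$$

This inequality is trivial if the fee is not positive. It gives $p\phi/2\le\frac23(r_1+\eta)+4M\phi$. Substituting in (10) yields $r_1\le\frac23(r_1+\eta)+8M$, as claimed.

Letting $\eta\to0$ gives $\min(r_1,r_2)\le24M$. By Step 1, the other revenue is at most $50M$. ∎

**Proof of Theorem 6.** Let $W=4K^2$ and $N=n+K+W$. Take the following classes, all with gap $1/2$:

- for each SP, a loyal class of weight $1$;
- a class with favorites $\{1,2\}$, of weight $K$;
- a class with favorites $\{2,3\}$, of weight $W$.

Masses are weights divided by $N$, and $\kappa=1/N$. Condition (3) holds because $N>2$. By Lemma 2, equilibria exist at every $e_i$ and $M=1/N$.

**Step 1: every equilibrium at the equal split has large revenue.** Put $t=1-1/n$. In this step, measure fees in units of $t/2$ and revenues in units of $t/(2N)$. A non-favorite then has a cost disadvantage of $1$, and each class counts with its weight.

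Suppose that $r_2<K/2$ and $r_3<K/2$. Applying (2) to SPs 3 and 2 and the class $\{2,3\}$ gives, for $0<y\le1$,

$$y\Pr\{P_2\ge y\}<\frac{K}{2W},\qquad y\Pr\{P_3\ge y\}<\frac{K}{2W}.$$

Consider SP 1 at a fee $0<y\le1/2$.

- Its loyal class pays it at most $1/2$.
- The class $\{2,3\}$ joins it only if $P_2\ge1$ and $P_3\ge1$. By independence, this class pays at most $\frac12W\big(\frac{K}{2W}\big)^2=\frac1{32}$.
- The remaining classes have total weight at most $2K$, and join it only if $P_2\ge y$. They pay at most $2K\cdot\frac K{2W}=\frac14$.

The total is less than $1$, whereas its loyal class guarantees $r_1\ge1$ by (2). So $P_1>1/2$ almost surely. The class $\{1,2\}$ then prefers SP 2 at fee $1/2$, and $r_2\ge K/2$. This is a contradiction.

In the original units, $R\ge\frac K2\cdot\frac t{2N}\ge KM/6$.

**Step 2: an equilibrium exists.** We use the theorem of Simon and Zame [10]. Let the strategy sets be compact metric spaces. Let a bounded, upper hemicontinuous correspondence assign to each strategy profile a nonempty, convex, compact set of payoff vectors. Then some Borel selection of this correspondence defines a game that has a mixed Nash equilibrium.

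Restrict fees to $[0,2N+3]$. Assign to each fee vector the set of revenue vectors obtainable by dividing each class among its best SPs. The hypotheses hold, so the restricted game has an equilibrium. In it, every SP has positive revenue because of its loyal class.

At the fee vector $(\bar p_1,\dots,\bar p_n)$, the loyal classes of SPs 1 and 2 cannot both be indifferent between those two SPs. So some class strictly prefers another SP to some SP $i$. That class never joins SP $i$ at a fee close to $\bar p_i$.

Take an optimal fee $p$ this close to $\bar p_i$, and let $\phi=\Pr\{\min_{l\ne i}P_l\ge p-1\}$. Transport costs are at most $1$ and each class has mass at least $1/N$, so

$$0<r_i\le p\,(1-1/N)\,\phi.$$

By (2) at the fee $p-2$, we also have $r_i\ge(p-2)\phi$. Hence $p\le2N$, and so $\bar p_i\le2N$.

Every other SP $l$ has positive revenue, so $\bar p_l\le2N+1$. A fee above $2N+3$ therefore attracts nobody, and the equilibrium of the restricted game is an equilibrium of the unrestricted game. ∎
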